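# The $L^p$ rate of the functional conditional mode under strong mixing: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabo-Niang and Laksaci (2008) state an $L^p$ rate for the kernel estimator of a conditional mode with strongly mixing functional data. As printed, their theorem has a three-line proof, because no kernel satisfies its assumptions. For ordinary kernels, a counterexample shows that the rate is false: its stochastic term must involve the response bandwidth. I prove a corrected bound under their dependence and small-ball conditions, and recover their rate when that bandwidth is not too small. The proof needs no exponential inequality and no control of the random denominator.

## 1. Introduction

Consider identically distributed pairs $(X_i,Y_i)_{i\ge1}$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Given $X_1=x'$, the response $Y_1$ has a density $f^{x'}$, bounded uniformly in $x'$. Fix $x\in\mathcal F$, a neighborhood $N_x$ of $x$, and a compact interval $S$ on which $f^x$ has a unique maximizer $\theta$. For kernels $K,H$ and positive bandwidths $h_K,h_H$ depending on $n$, put

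$$
K_i=K\Big(\frac{d(x,X_i)}{h_K}\Big),\qquad
\widehat f^x(y)=\frac{\sum_{i=1}^nK_i\,H\big((y-Y_i)/h_H\big)}{h_H\sum_{i=1}^nK_i},\tag{1}
$$

where $0/0=0$. The estimator $\widehat\theta$ is any measurable maximizer of $\widehat f^x$ on $S$.

Ferraty, Laksaci and Vieu (2005) proved almost complete convergence of $\widehat\theta$ under strong mixing. Chaouch, Laïb and Louani (2014) gave almost sure rates for ergodic data. Rates in $L^p$ were stated by Dabo-Niang and Laksaci for independent data (2007) and for mixing data (2008). The latter paper, called [DL] below, is the subject of this note. My comments concern its arXiv text; I have not compared the assumptions of the related journal article of 2010. I know of no different proof of its theorem.

Theorem 1 below is the main theorem of [DL]. It is proved in full, but it holds only vacuously. Its conclusion cannot be proved for ordinary kernels without a further restriction, as Proposition 1 shows. The substantive result is therefore Theorem 2, whose stochastic term has an additional factor $h_H^{-1/j}$.

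Most of the argument in [DL] is spent on the denominator of (1), which is treated with the Fuk–Nagaev inequality. That denominator does not affect the maximizer, so I replace it by its expectation. What remains is a linear statistic, and one elementary moment bound controls its supremum.

The ingredients are classical. Maximizing the numerator alone is common in modal regression (see Chen *et al.* 2016). Removing the supremum by Fourier inversion is due to Parzen (1962). The largest-gap method for moments comes from Doukhan and Portal (1983) and Doukhan and Louhichi (1999). The separation of short and long lags follows Masry (1986), as in [DL]. The counterexample uses Le Cam's two-point method and is modeled on the lower bound of Has'minskii (1979).

Section 2 lists the assumptions, Section 3 gives the results, and Section 4 applies them to time series. The auxiliary proofs are in Section 5.

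## 2. Notation and Assumptions

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $l\ge1$, all events $A$ determined by the pairs of index at most $l$, and all events $B$ determined by the pairs of index at least $l+k$. The only result on mixing that I use is the inequality of Ibragimov (1962): if $V$ and $W$ are bounded real functions of these two respective groups of pairs, then

$$|\operatorname{Cov}(V,W)|\le4\alpha(k)\|V\|_\infty\|W\|_\infty .$$

Write $B(x,h)$ for the open ball and $\|\cdot\|_p$ for the $L^p(P)$ norm. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. The assumptions of [DL] are as follows.

**(H1)** $\phi_x(h):=P(X_1\in B(x,h))>0$ for all $h>0$. I abbreviate $\phi=\phi_x(h_K)$.

**(H2)** $\alpha(k)\le Ck^{-a}$ for all $k\ge1$.

**(H3)** $0<\sup_{i\ne l}P\big(X_i,X_l\in B(x,h_K)\big)\le C\phi^{1+1/a}n^{-1/a}$.

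**(H4)** For some $b_1,b_2>0$, all $x_1,x_2\in N_x$ and all $y_1,y_2\in S$,
$$|f^{x_1}(y_1)-f^{x_2}(y_2)|\le C\big(d(x_1,x_2)^{b_1}+|y_1-y_2|^{b_2}\big).$$

**(H5)** $f^x$ is of class $C^j$ on $S$, and its derivatives of orders $1,\dots,j-1$ vanish at $\theta$.

**(H6)** $c\le K\le C$ on $(0,1)$, and $K$ vanishes elsewhere.

**(H7)** (i) $|H(t)-H(s)|\le Cg(|t-s|)$ for an integrable function $g$. (ii) $\int H=1$ and $\int|t|^{b_2}H(t)\,dt<\infty$.

In addition, $p\in[j,\infty)$ and, for some $\eta>0$,

$$
\begin{gathered}
c\,n^{\frac{2+p-a}{a+1-p}+\eta}\le\phi\le Cn^{\frac1{1-a}},\\
a>\max\Big(p+1,\ \tfrac12\big(4+p+\sqrt{(4+p)^2-4-8p}\,\big)\Big).
\end{gathered}\tag{2}
$$

The corrected theorem uses three modified assumptions.

**(H4′)** (H4) holds for $y_1,y_2$ in a neighborhood of $S$.

**(H5′)** (H5) holds and $f^{x(j)}(\theta)\ne0$.

**(H7′)** $\int H=1$, $\int(1+|t|^{b_2})|H(t)|\,dt<\infty$, and $H(t)=\int e^{\mathrm ist}\kappa(s)\,ds$ for some $\kappa\in L^1(\mathbb R)$.

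The first two are used tacitly in [DL], where (H4) is applied at the points $y-th_H$ and the proof divides by $f^{x(j)}$. The third holds for the Gaussian kernel and for every compactly supported Lipschitz kernel of integral one. In the latter case $H,H'\in L^2$, so the Fourier transform is integrable by Plancherel and Cauchy–Schwarz.

Three consequences of (H1), (H6) and (2) are used throughout.

- Since $\phi\to0$, we have $h_K\to0$. Thus $B(x,h_K)\subset N_x$ for large $n$.
- For the same reason $P(d(x,X_1)=0)=0$. Thus $c\phi\le EK_1\le C\phi$.
- Since $(4+p)^2-4-8p=p^2+12$, we have $a>p+2\ge3$.

Finally, set $m=n^{1/(a-1)}$, and let $r$ be the largest even integer strictly below $a+1$. Then $r\ge a-1>p$.

## 3. Main results

**Theorem 1** (the statement of [DL]). *Under (H1)–(H7) and (2),*

$$
\|\widehat\theta-\theta\|_p=O\big(h_K^{b_1/j}+h_H^{b_2/j}\big)+O\big((n\phi)^{-1/(2j)}\big).\tag{3}
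$$

**Proof.** Fix $s$. By (H7), $|H(s)|\le|H(s+u)|+Cg(u)$ for every $u>0$. The right side is integrable over $(0,\infty)$ and the left side does not depend on $u$, so $H(s)=0$. This contradicts $\int H=1$. The assumptions are never met, and the implication holds. ∎

One might try to keep (3) by asking only that $g$ be locally integrable, which would admit Lipschitz kernels. This fails even for independent data.

**Proposition 1.** *There is an i.i.d. model satisfying (H1)–(H3), (H4′), (H5′), (H6), (H7′) and (2), with $H$ Lipschitz and $nh_H\phi=n^{1/3}$, in which the right side of (3) is $O(n^{-1/6})$ but $\|\widehat\theta-\theta\|_p\ge cn^{-1/7}$ for large $n$.*

The following statement is valid for ordinary kernels.

**Theorem 2.** *Under (H1)–(H3), (H4′), (H5′), (H6), (H7′) and (2),*

$$
\|\widehat\theta-\theta\|_p=O\big(h_K^{b_1/j}+h_H^{b_2/j}\big)+O\big((nh_H^2\phi)^{-1/(2j)}\big).\tag{4}
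$$

*In particular, (3) holds whenever $nh_H^{2+2b_2}\phi\ge c$.*

**Proof.** Define

$$G(y)=\frac1{nh_HEK_1}\sum_{i=1}^nK_i\,H\Big(\frac{y-Y_i}{h_H}\Big).$$

Either $G$ is a positive multiple of $\widehat f^x$, or both vanish identically. In both cases $\widehat\theta$ maximizes $G$ on $S$.

The ratio $(f^x(\theta)-f^x(y))/|y-\theta|^j$ is continuous and positive on $S\setminus\{\theta\}$. By Taylor's formula it tends to $|f^{x(j)}(\theta)|/j!>0$ as $y\to\theta$. By compactness it is bounded below by some $c>0$. Since $G(\widehat\theta)\ge G(\theta)$,

$$c\,|\widehat\theta-\theta|^j\le f^x(\theta)-f^x(\widehat\theta)\le2\sup_S|G-f^x|.$$

As $p\le jr$, it follows that

$$
\|\widehat\theta-\theta\|_p^j\le C\sup_S|EG-f^x|+C\Big\|\sup_S|G-EG|\Big\|_r.\tag{5}
$$

Lemmas 1 and 2 bound these two terms and give (4). If $nh_H^{2+2b_2}\phi\ge c$, the last term of (4) is $O(h_H^{b_2/j})$, which gives (3). ∎

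**Lemma 1.** *Under the assumptions of Theorem 2, $\sup_S|EG-f^x|=O(h_K^{b_1}+h_H^{b_2})$.*

**Lemma 2.** *Under the assumptions of Theorem 2, $\big\|\sup_{\mathbb R}|G-EG|\big\|_r=O\big((nh_H^2\phi)^{-1/2}\big)$.*

Lemma 2 rests on the following moment bound.

**Lemma 3.** *Assume (H2). Let $U_i=u_n(X_i,Y_i)$ be real variables with $|U_i|\le C$. Suppose that $v=v_n$ satisfies, for all $i\ne l$,*

$$
m^2\le Cv,\qquad nE|U_1|\le Cv,\qquad nm\big(E|U_iU_l|+(E|U_1|)^2\big)\le Cv.\tag{6}
$$

*Then $\|\sum_{i=1}^n(U_i-EU_i)\|_r\le C\sqrt v$. The last constant depends only on $a$ and the constants in the assumptions.*

I do not claim that the power of $h_H$ in (4) is optimal. When the mixing is fast, Lemma 3 also gives nearly the usual term $(nh_H\phi)^{-1/(2j)}$. This complement is not needed for the theorems.

**Proposition 2.** *Suppose in Theorem 2 that $H$ is also of class $C^1$, with $H'$ bounded and integrable. Then the last term of (4) may be replaced by*

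$$O\Big(\Big(\frac{n^{3/(a-1)}}{nh_H\phi}\Big)^{1/(2j)}\Big).$$

*Under geometric mixing, $n^{3/(a-1)}$ may be replaced by $n^\varepsilon$ for any $\varepsilon>0$.*

## 4. Application

The forecasting scheme of [DL] cuts a stationary process $(Z_t)_{t\ge0}$ with continuous paths into curves $X_i=(Z_{i-1+t})_{0\le t\le1}$. The response $Y_i$ is a real characteristic of the next curve, such as its maximum.

The pair $(X_i,Y_i)$ depends only on the path over $[i-1,i+1]$. Hence (H2) holds if the strong mixing coefficients of $Z$ are $O(t^{-a})$. Under the other assumptions of Theorem 2, the choice $h_H=(n\phi)^{-1/(2+2b_2)}$ estimates the modal forecast at a fixed curve $x$ with error

$$\|\widehat\theta-\theta\|_p=O\Big(h_K^{b_1/j}+(n\phi)^{-b_2/(2j(1+b_2))}\Big).$$

## 5. Appendix

**Proof of Lemma 1.** For $x'\in N_x$, $y\in S$ and every real $z$,

$$|f^{x'}(z)-f^x(y)|\le C\big(d(x,x')^{b_1}+|z-y|^{b_2}\big).$$

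For $z$ near $S$ this is (H4′). For other $z$ it holds because $|z-y|\ge c$ and the densities are bounded. Insert this bound in

$$EG(y)-f^x(y)=\frac1{EK_1}E\Big[K_1\int H(t)\big(f^{X_1}(y-th_H)-f^x(y)\big)\,dt\Big].$$

The result follows from (H7′), since $K_1\ge0$ and $K_1$ vanishes unless $d(x,X_1)<h_K$. ∎

**Proof of Lemma 2.** For real $t$, let

$$T(t)=\sum_{i=1}^n\big(K_ie^{-\mathrm itY_i}-E[K_ie^{-\mathrm itY_i}]\big).$$

Apply Lemma 3 to $U_i=K_i\cos(tY_i)$ and to $U_i=K_i\sin(tY_i)$, with $v=n\phi$. To check (6), note that the lower bound in (2), with $p\ge1$ and $a>3$, gives

$$n\phi\ge cn^{3/(a+1-p)}\ge cn^{3/a}\ge cm^2.$$

Also $E|U_1|\le C\phi$. The upper bound in (2) says that $m\phi\le C$. Since $mn^{-1/a}=m^{1/a}$, (H3) then gives

$$m\big(E|U_iU_l|+(E|U_1|)^2\big)\le C\phi\big((m\phi)^{1/a}+m\phi\big)\le C\phi .$$

Thus $\|T(t)\|_r\le C\sqrt{n\phi}$, uniformly in $t$. By (H7′), for every $y$,

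$$
|G(y)-EG(y)|=\frac1{nh_HEK_1}\Big|\int e^{\mathrm isy/h_H}\,T(s/h_H)\,\kappa(s)\,ds\Big|
\le\frac C{nh_H\phi}\int|T(s/h_H)|\,|\kappa(s)|\,ds .
$$

The last expression does not depend on $y$. By Minkowski's integral inequality, its $L^r$ norm is at most $C/(h_H\sqrt{n\phi})$. ∎

**Proof of Lemma 3.** Put $\xi_i=U_i-EU_i$ and

$$A_q=\sum_{1\le i_1\le\dots\le i_q\le n}|E(\xi_{i_1}\cdots\xi_{i_q})|.$$

Since $r$ is even, $E|\sum_i\xi_i|^r\le r!\,A_r$. It suffices to prove $A_q\le Cv^{q/2}$ by induction on $q\le r$, starting from $A_1=0$.

For $q\ge2$, cut each tuple at its first largest gap $k=i_{s+1}-i_s$. Set $V=\xi_{i_1}\cdots\xi_{i_s}$ and $W=\xi_{i_{s+1}}\cdots\xi_{i_q}$. Then $|E(VW)|\le|EV|\,|EW|+|\operatorname{Cov}(V,W)|$, and

$$
|\operatorname{Cov}(V,W)|\le
\begin{cases}
Cv/n,&k=0,\\
Cv/(nm),&1\le k\le m,\\
Ck^{-a},&k>m.
\end{cases}
$$

For the first two cases, bound every factor except $\xi_{i_s}$ and $\xi_{i_{s+1}}$ by a constant. This gives $C\big(E|U_{i_s}U_{i_{s+1}}|+(E|U_1|)^2\big)$, and (6) applies. The third case is Ibragimov's inequality.

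At most $nq(k+1)^{q-2}$ tuples have largest gap $k$: choose $i_1$, the position of that gap, and the other $q-2$ gaps. Therefore

$$
A_q\le\sum_{s=1}^{q-1}A_sA_{q-s}+C\Big(v+\frac vm\sum_{1\le k\le m}k^{q-2}+n\sum_{k>m}k^{q-2-a}\Big).
$$

The first sum is at most $Cv^{q/2}$ by induction. Since $q<a+1$, the bracket is at most

$$C\big(vm^{q-2}+nm^{q-1-a}\big)=C(v+1)m^{q-2}\le Cv^{q/2},$$

where we used $n=m^{a-1}$ and $1\le m^2\le Cv$. ∎

This completes the proof of Theorem 2. It remains to prove the two propositions.

**Proof of Proposition 1.** Take $\mathcal F=\mathbb R$, $x=0$ and $S=[-1,1]$. Let the $X_i$ be uniform on $[0,1]$ and the $Y_i$ standard normal with density $f$, all independent. Then $\theta=0$. Choose

$$K=\mathbf 1_{(0,1)},\qquad H(t)=(1-|t|)_+,\qquad h_K=h_H=n^{-1/3},$$

so that $\phi=n^{-1/3}$. The assumptions hold with $b_1=b_2=1$, $j=p=2$, $a=6$ and $\eta=1/15$. Indeed, (2) requires $a>5$ and $cn^{-1/3}\le\phi\le Cn^{-1/5}$, while (H3) requires $n^{-2/3}\le Cn^{-5/9}$. The right side of (3) is $O(n^{-1/6})$. Let $\widehat\theta$ be the largest maximizer of $G$ on $S$.

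Put $\delta=n^{-1/7}\ge h_H$, $I=[-\delta,\delta]$ and $I'=[3\delta,5\delta]$. Both intervals lie in $S$ for large $n$. Consider the disjoint events

$$A=\{\max_IG>\max_{I'}G\},\qquad A'=\{\max_{I'}G>\max_IG\}.$$

Define $\tau(y)=4\delta-y$ on $J=[-2\delta,6\delta]$ and $\tau(y)=y$ elsewhere. This involution preserves Lebesgue measure and exchanges $I$ and $I'$.

Modify the sample by replacing $Y_i$ with $\tau(Y_i)$ whenever $K_i=1$. Since $H$ is even and supported in $[-1,1]$, this changes $G$ into $G\circ\tau$ on $I\cup I'$. So the modified sample lies in $A$ exactly when the original lies in $A'$.

On $J$ we have $f\ge c$ and $|f-f(0)|\le C\delta^2$. The likelihood ratio of one modified pair to an original pair therefore has second moment

$$1+\phi\int_J\frac{(f\circ\tau-f)^2}{f}\le1+C\phi\delta^5.$$

Let $L$ be the likelihood ratio of the whole sample. By independence,

$$|P(A')-P(A)|^2=|E[(L-1)\mathbf 1_A]|^2\le EL^2-1\le(1+C\phi\delta^5)^n-1\longrightarrow0,$$

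because $n\phi\delta^5=n^{-1/21}$. As $A$ and $A'$ are disjoint, $P(A)\le\frac12+o(1)$. Finally, $\widehat\theta\in I$ implies $A$, so $E\widehat\theta^{\,2}\ge(\frac12-o(1))\delta^2$. ∎

**Proof of Proposition 2.** Since $S$ is bounded, the claim is trivial unless $h_H\le1$ and $nh_H\phi\ge m$. Assume both, and put $D=G-EG$.

Let $U_i=K_iH((y-Y_i)/h_H)$, or the same expression with $H'$ in place of $H$. These variables are bounded, and $E|U_1|\le Ch_H\phi$ because the conditional densities are bounded. Thus (6) holds with $v=mnh_H\phi$. Lemma 3 gives, uniformly in $y$,

$$\|D(y)\|_r+h_H\|D'(y)\|_r\le C\sqrt{m/(nh_H\phi)}.$$

Take expectations in

$$\sup_S|D|^r\le\frac1{|S|}\int_S|D|^r+r\int_S|D|^{r-1}|D'|$$

and apply Hölder's inequality. This yields $\|\sup_S|D|\|_r\le Ch_H^{-1/r}\sqrt{m/(nh_H\phi)}$. Since $h_H\ge1/n$ and $r\ge a-1$, we have $h_H^{-1/r}\le m$. The first claim now follows from (5) and Lemma 1.

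This argument does not use (H3), and it uses (2) only through $\phi\to0$ and $a>p+2$. Under geometric mixing it therefore applies with $a$ arbitrarily large. ∎
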